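# Tight Bounds on the Headroom an Online Influence Provider Needs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An influence provider leases disjoint sets of billboards to advertisers, and incurs regret when it misses or overshoots a demand. We ask how much spare influence it needs if every advertiser must be answered on arrival. There are $m$ billboards, influence is a known monotone submodular function shared by all advertisers, and we assume that no single billboard exceeds a demand. A set of advertisers has *headroom* $\lambda$ if an offline provider could give each of them $\lambda$ times her demand.

We determine the worst-case headroom required in three markets, up to constant factors. It is $\Theta(\log\log m)$ to satisfy everyone when advertisers only arrive, and $\Theta(\sqrt{\log m/\log\log m})$ when they also leave without notice. When arrivals are unrestricted and payments are proportional to demands within a factor of two, it is $\Theta(\log m/\log\log m)$ to earn as much as the best subset with that headroom. Above these thresholds, polynomial-time algorithms succeed with probability $1-o(1)$ on all sequences at once, and overshoot each demand by less than the largest influence of one billboard. Asymptotically below them, every online algorithm loses a $1-o(1)$ fraction of the payments on some coverage instance whose offline regret is an $o(1)$ fraction.

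**KEYWORDS:** Outdoor Advertising, Regret Minimization, Online Algorithms, Submodular Functions

## 1 INTRODUCTION

Zhang, Li, Bao, Zheng and Jagadish [19] introduced MROAM, the problem of a *host* who divides billboards among advertisers with given demands and payments. They proved that its regret is NP-hard to approximate within any constant factor. They then used experiments to study two questions: how regret depends on the ratio of demand to supply, and how it depends on the sizes of the advertisers.

**Our Observation.** The host that motivates [19] meets new advertisers daily, but its algorithms receive all advertisers together. A host who commits billboards as requests arrive may spend exactly those that a later request needs.

**Example 1.** *Billboards $o_1$ and $o_2$ are seen by the same 100 commuters, and $o_3$ by another 100. The first advertiser demands 100, so any one billboard serves her with zero regret. A second advertiser then demands 200. She can be served if the first received $o_1$, but not if the first received $o_3$.*

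**Our Problem.** The natural protection is to keep demand below what the billboards could deliver. We call the ratio the *headroom*, and ask how much of it makes up for not knowing the future. Throughout, influence is monotone submodular and no single billboard exceeds a demand. The obvious approach gives each of the roughly $\log m$ scales of demand its own share of the billboards, and loses a factor $\log m$. Table 1 gives the optimal factors.

**Table 1: Necessary and sufficient headroom, up to constant factors**

| Market | Goal of the host | Threshold $\Lambda$ |
|---|---|---|
| Growing: arrivals only | Satisfy everyone | $\log\log m$ |
| Revolving: arrivals and unannounced departures | Satisfy everyone | $\sqrt{\log m/\log\log m}$ |
| Oversubscribed: any arrivals, payment per unit of demand in $[1,2]$ | Earn as much as the best subset with that headroom | $\log m/\log\log m$ |

**Hardness.** With headroom $\lambda$, any online algorithm can be forced to have expected regret at least a $1-O(\lambda/\Lambda)$ fraction of all payments. This holds for the coverage model of [19], and needs no complexity assumption. The reason is that one coverage function can imitate $k=\Theta(\log m/\log\log m)$ different functions, one for each scale of demand. The three thresholds are $\log k$, $\sqrt k$ and $k$.

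**Our Solutions.** For the growing market, we post random prices once and let each advertiser buy greedily. The few who meet a price cap are served from a reserve. For the other markets, we compute an ellipsoid of demand volumes inside which the host can always serve the next request.

**Main Contributions.** *First*, we formulate the online problem (Section 3) and prove the three lower bounds (Section 4). *Second*, we show that headroom $O(\log\log m)$ suffices in the growing market, an exponential improvement on the obvious approach (Sections 5 and 6). *Third*, we match the other two lower bounds (Section 7). All algorithms run in polynomial time, never reassign a leased billboard, and succeed with probability $1-o(1)$. The results are asymptotic, and we have not optimized their large constants.

## 2 RELATED WORK

### 2.1 Regret of an Influence Provider

Aslay et al. [5] studied the regret of a host in social advertising, and Zhang et al. [19] gave the billboard model used here. Later work adds time slots, zones and tags [2–4]. These papers treat offline problems. So does max-min allocation with a common submodular valuation, which corresponds to equal demands and has a $0.4$-approximation [11]. We know of no earlier bounds for the markets of Table 1.

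### 2.2 Allocation to Arriving Agents

Kulkarni, Mehta and Shahkar [16] give arriving additive agents of $k$ known types a $1/k$ fraction of their maximin shares. Chawla et al. [12] give submodular agents a constant fraction with constant probability, against an oblivious adversary. Our setting differs in two ways. *(1) Benchmark:* a maximin share depends only on one agent and on the known number of agents. Our host must cope with every jointly feasible list of demands, of unknown length. *(2) Dynamics:* we also treat returned billboards and oversubscription.

### 2.3 Online Load Balancing

When each job may use a subset of $n$ machines, the optimal competitive ratio is $\Theta(\log n)$ for permanent jobs [10] and $\Theta(\sqrt n)$ for temporary jobs [7, 9]. Our halving adversary comes from [10], and our hub adversary is modeled on [7, 18]. The new step is to realize them when a request is just a number. The corresponding upper bounds grow with the number of resources, so they do not give our results.

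We borrow several other ideas. Exponential prices appear in [6], and random prices fixed in advance underlie Ranking [15] and its weighted version [1]. The iteration in Lemma 7.1 follows the computation of axis-aligned John ellipsoids in [13]. Lemma 7.3 uses multiplicative updates in the manner of [8].

## 3 PROBLEM FORMULATION

### 3.1 Preliminaries

**Billboard Influence.** The host owns a set $\mathcal U$ of $m$ billboards. It has a value oracle for a monotone submodular function $I$ with $I(\emptyset)=0$. Write $I(o\mid X)=I(X\cup\{o\})-I(X)$. In the *coverage model* of [19], $I(S)$ counts the trajectories that meet $S$. Except in Section 4 and the examples, we scale so that $\max_o I(\{o\})=1$.

Logarithms are binary, $m$ is sufficiently large, and $C$ is a sufficiently large absolute constant. Every $o(1)$ term tends to zero with $m$, uniformly in $I$. For a weight function $w$ we write $w(A)=\sum_{o\in A}w(o)$.

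**Advertiser.** Advertiser $i$ has demand $d_i$ and payment $L_i>0$. Put $L=\sum_iL_i$. As in [19], $\psi$ is the largest ratio of one billboard's influence to a demand. We assume $\psi\le1$, that is, $d_i\ge1$.

**Supports.** A *support* of a set $O$ is a function $w:O\to[0,1]$ with $w(A)\le I(A)$ for all $A\subseteq O$. The marginals along any ordering of $O$ form a support of total weight $I(O)$ [17]. Scaling gives any smaller total. Given $w$, call $o$ *stale for $X$* if $I(o\mid X)<w(o)/2$.

**Lemma 3.1.** *Let $w$ be a support of $O$, and let $X\subseteq\mathcal U$.*

*(a) Every $A\subseteq O$ satisfies $\sum_{o\in A}I(o\mid X)\ge w(A)-I(X)$.*

*(b) The billboards of $O$ that are stale for $X$ have total weight at most $2I(X)$.*

*(c) For $t>0$, the set $O$ contains more than $I(O)/(t+1)-1$ disjoint sets of influence at least $t$.*

*Proof.* The sum in (a) is at least $I(A\cup X)-I(X)\ge w(A)-I(X)$. Applying (a) to the stale set gives (b). For (c), scan $O$ and close a piece whenever its influence reaches $t$. Each piece, and the remainder, has influence below $t+1$. Now use subadditivity. □

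We also use the following Chernoff bound. Let $Y$ be the weight of a random subset, with weights in $[0,1]$. Then $\Pr[Y\le \mathbb EY/2]\le e^{-\mathbb EY/8}$. This holds for independent sampling and, by [14, Theorem 4], for a uniform subset of fixed size.

### 3.2 Problem Definition

For a parameter $\gamma\in[0,1]$, the regret of giving $S_i$ to advertiser $i$ is [19]

$$
R(S_i)=\begin{cases}L_i\,(1-\gamma I(S_i)/d_i)&\text{if } I(S_i)<d_i,\\ L_i\,(I(S_i)-d_i)/d_i&\text{otherwise.}\end{cases}
$$

Let $R$ be the sum over all advertisers who ever arrive. Terms of the first kind make up the *revenue regret*. Our results hold for every $\gamma$.

**Definition 3.1.** *A set of advertisers has headroom $\lambda$ in $V\subseteq\mathcal U$ if there are disjoint sets $O_i\subseteq V$ with $I(O_i)\ge\lambda d_i$. These sets form a witness. By default $V=\mathcal U$.*

An online host knows $I$ but nothing about future requests. It gives each arriving advertiser a set of free billboards, possibly empty, which she keeps until she leaves. We consider three markets.

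1. **Growing.** Nobody leaves, and the set of all advertisers has headroom $\lambda$.
2. **Revolving.** Advertisers may leave without notice. At every moment, those present have headroom $\lambda$.
3. **Oversubscribed.** Nobody leaves, $d_i\le L_i\le2d_i$, and no headroom is promised.

In the third market, $\mathrm{OPT}_\lambda$ is the least total payment of a set of advertisers whose removal leaves headroom $\lambda$. In the first two, $\mathrm{OPT}_\lambda=0$.

**Definition 3.2.** *An algorithm is $\lambda$-safe if it makes all random choices before the first arrival and, with probability $1-o(1)$, the following holds for all sequences of the market simultaneously: the revenue regret is at most $\mathrm{OPT}_\lambda$, and $I(S_i)<d_i+1$ for every $i$.*

On that event,

$$R\le \mathrm{OPT}_\lambda+\psi L,$$

even against an adversary who sees the random choices.

**Discussion.** Some bound on $\psi$ is necessary. Take additive influence, with $m-1$ billboards of influence 1 and one of influence $m^2$. Let $1\le\lambda\le(m-1)/2$, and let the first demand be $(m-1)/\lambda$. If the host uses the large billboard, a demand $m^2/\lambda$ follows and cannot be met. If it uses two or more small ones instead, then $m-1$ demands of $1/\lambda$ follow, with at most $m-2$ billboards left. Both sequences have headroom $\lambda$. So for unbounded $\psi$, satisfying everyone requires headroom $\Omega(m)$.

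## 4 PROBLEM HARDNESS

**Theorem 1.** *Fix a market and its threshold $\Lambda$ from Table 1. There is a coverage function with $m$ billboards and $O(m\log m)$ trajectories with the following property. For every $1\le\lambda\le\Lambda/C$ and every randomized online algorithm, some fixed sequence of that market has $L_i=d_i$, $\psi=o(1)$, $\mathrm{OPT}_\lambda=o(L)$, offline regret $o(L)$, and*

$$\mathbb E R\ge(1-C\lambda/\Lambda)\,L.$$

Let $k$ be the largest power of 4 with $2k(8k^2)^{2k}\le m$. Then $k=\Theta(\log m/\log\log m)$ and $\lambda\le k$. Put $K=8k^2$ and $W=K^{2k}$. Given a set $H$ of at most $2k$ *sites* and subsets $H_1,\dots,H_k$, we build an instance as follows.

(1) The billboards are $H\times\mathbb Z_W$, padded to $m$ by billboards that meet no trajectory.

(2) Put $q_j=K^{2(k-j+1)}$, which divides $W$. For each $j$ and each residue $c$ modulo $q_j$, create $K^j$ trajectories. They meet exactly the billboards $(x,z)$ with $x\in H_j$ and $z\equiv c\pmod{q_j}$. There are $E_j=K^jq_j=K^{2k+2-j}$ trajectories of type $j$, and at most $2KW\le 8km$ in total.

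(3) An advertiser of type $j$ has demand and payment $E_j/\lambda$. A *batch* consists of $W/q_j$ such advertisers, and has total demand $B_j=WK^j/\lambda$.

Any one site of $H_j$ gives a batch of type $j$ headroom $\lambda$: cut the site into runs of $q_j$ consecutive billboards. Each billboard has influence at most $2K^k$, so $\psi\le2k/K^2=o(1)$.

Our sequences consist of *stages* of strictly increasing types. Each stage sends between 1 and $2k$ batches of its type.

**Lemma 4.1.** *Suppose the last stage sends $\beta$ batches of type $j$, and in expectation they receive $uW$ billboards at sites of $H_j$. Then*

$$\mathbb ER\ge\bigl(1-\lambda(u/\beta+2/k)\bigr)L.$$

*Proof.* Count separately the trajectories of type $j$, of smaller type and of larger type. For every set $S$,

$$I(S)\le K^j\,|S\cap(H_j\times\mathbb Z_W)|+2K^{j-1}|S|+2E_j/K.$$

Sum this over the disjoint sets given out in the last stage. Their expected total influence is at most

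$$WK^j(u+4k/K+2\beta/K)\le\lambda B_j(u+1/k).$$

Since $L_i=d_i$, we have $R(S_i)\ge d_i-I(S_i)$. Hence $\mathbb ER\ge\beta B_j(1-a)$, where $a=\lambda(u+1/k)/\beta$.

Earlier stages have total payment at most $4kB_j/K=B_j/(2k)$. Thus $L\le\beta B_j(1+1/(2k))$. Together with $R\ge0$, this gives $\mathbb ER/L\ge1-a-1/(2k)$, which implies the claim. □

*Proof of Theorem 1.* In each market we find a stage with small $u/\beta$ and end the sequence there. All choices depend only on expectations, so the sequence does not depend on the algorithm's coins.

**Growing market.** The sites are the $k$ leaves of a complete binary tree. Number its internal nodes $1,\dots,k-1$ in breadth-first order. Let $H_j$ be the leaves below node $j$, and let $H_k=\emptyset$.

Start at the root. At node $j$, send $\beta=|H_j|/2$ batches of type $j$. Then move to the child with the larger expected fraction of occupied billboards. The leaves below the other child serve this stage offline, so the sequence has headroom $\lambda$.

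A stage raises the expected occupied fraction below the current node by $u/(2\beta)$, and the move does not lower it. This fraction is at most 1 after $\log k$ stages. So some stage has $u/\beta\le2/\log k$.

**Revolving market.** There are $\sqrt k$ *hub* sites and $k$ *private* sites. The set $H_j$ consists of the hub and private site $j$. For $j=1,\dots,k$, send $\beta=\sqrt k$ batches of type $j$. Then remove all of them except the batch with the largest expected number of hub billboards. Offline, the surviving batch uses its private site and the others use the hub. This gives headroom $\lambda$ at all times, without reassignment.

Let $u_j$ be the value of $u$ at stage $j$. Its survivors hold at least $(u_j-1)W/\sqrt k$ hub billboards in expectation. The hub has $W\sqrt k$ billboards, so $\sum_j(u_j-1)\le k$. Some stage therefore has $u/\beta\le2/\sqrt k$.

**Oversubscribed market.** There is one site, and it belongs to every $H_j$. Send one batch of each type in increasing order. As $\sum_ju_j\le1$, some stage has $u/\beta\le1/k$. Serving only that last stage shows $\mathrm{OPT}_\lambda\le L/(2k)$.

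Lemma 4.1 now gives the online bound in all three cases. Offline, trim each witness set to a minimal set that meets its demand. The regret is then at most $\mathrm{OPT}_\lambda+\psi L=o(L)$. □

## 5 A COMMON PREPROCESSING STEP

**Rounding.** Round each $d_i$ up to a power of two $D_i<2d_i$, called the *class* of the advertiser. Our algorithms occupy a set of influence at least $D_i$. They deliver a minimal subset of influence at least $d_i$, whose influence is then below $d_i+1$. The undelivered billboards count as occupied.

From now on, headroom refers to rounded demands. This changes $C$ by a factor of two. Advertisers with $D_i>I(\mathcal U)$ are turned away, as they belong to no set with headroom at least 1.

Put $\kappa=\lfloor\log m\rfloor+1$, an upper bound on the number of classes. Call a class *small* if $D<\kappa^3$, and *large* otherwise. The number $s$ of small classes satisfies

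$$1\le s\le1+\min\{3\log\kappa,\ \log I(\mathcal U)\}.$$

The *profile* of a set of advertisers lists how many belong to each class. A set with headroom at least 1 has at most $m$ members. Such sets therefore have at most $(m+1)^\kappa\le2^{\kappa^2}$ profiles.

**Pool and Packets.** Order the billboards uniformly at random. The last $\lceil m/2\rceil$ form the *pool* $V$. Among the earlier positions, give each class its own *slice* of consecutive positions. A small class gets $\lfloor m/(4s)\rfloor$ positions, and a large class gets $\lfloor m/(4\kappa)\rfloor$.

Scan the slice of class $D$, adding each billboard to a current set $X$. Whenever $I(X)\ge D$, store $X$ as a *packet* and restart from $\emptyset$. Let $b_D$ be the number of packets. Define

$$Z(X)=\sum_{o\in V}I(o\mid X).$$

Among the current sets seen just before an addition, let $X_D$ minimize $Z$. Put $Z_D=Z(X_D)$, and note that $I(X_D)<D$. The next lemma shows that a slice yields few packets only if $Z_D$ is small.

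**Lemma 5.1.** *Let the slice of class $D$ have $q$ positions, and fix $x>0$. With probability at least $1-e^{-x}$,*

$$qZ_D/(2m)\le2D(b_D+1)+x.$$

*Proof.* Reveal the order from left to right. Let $Y_t\in[0,1]$ be the marginal gain at step $t$ of the slice, and let $\nu_t$ be its conditional expectation. The unrevealed billboards number at most $m$ and include all of $V$. Hence $\nu_t\ge Z_D/m$ in every outcome.

Since $e^{-y}\le1-y/2$ on $[0,1]$, successive conditioning gives $\mathbb E\exp\sum_t(\nu_t/2-Y_t)\le1$. By Markov's inequality, $\sum_t\nu_t/2\le\sum_tY_t+x$ with probability at least $1-e^{-x}$. Finally, $\sum_tY_t\le b_D(D+1)+D\le2D(b_D+1)$. □

Let $N_D$ be the maximum number of disjoint subsets of $\mathcal U$ with influence at least $\lambda D$.

**Lemma 5.2.** *Let $\lambda\ge16$. With probability $1-o(1)$, all of the following hold.*

*(a) If $\lambda\ge C\log\log m$, then $b_D\ge4N_D$ for every small class.*

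*(b) $Z_D\le48\kappa D(b_D+1)$ for every large class.*

*(c) Every set of large advertisers with headroom $\lambda$ has headroom $\lambda/4$ in $V$.*

*Proof.* (a) Consider a class with $N_D\ge1$, and put $\omega=N_D\lambda D$. By Lemma 3.1(c), $I(\mathcal U)<(N_D+1)(\lambda D+1)\le4\omega$. Take $N_D$ disjoint sets with supports of weight $\lambda D$ each. With probability at least $1-e^{-\omega/16}$, the pool contains weight at least $\omega/4$. Lemma 3.1(a) then gives

$$Z_D\ge\omega/4-N_DD\ge\omega/8.$$

Apply Lemma 5.1 with $q\ge m/(8s)$ and $x=\omega/(256s)$. It yields $b_D+1\ge N_D\lambda/(512s)\ge5N_D$.

The total failure probability is at most $2s\exp(-I(\mathcal U)/(1024s))$. This is $o(1)$, because $s\le1+\log I(\mathcal U)$, and $I(\mathcal U)\ge\lambda\to\infty$ whenever some $N_D\ge1$.

(b) Apply Lemma 5.1 with $q\ge m/(8\kappa)$ and $x=D$. The total failure probability is at most $\kappa e^{-\kappa^3}$.

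(c) Before drawing the order, fix a witness for each profile with headroom $\lambda$, with supports of weight $\lambda D_i$. A witness set keeps a quarter of its weight in $V$, except with probability $e^{-\lambda D_i/16}\le e^{-\kappa^3}$. Take a union bound over at most $m2^{\kappa^2}$ sets. □

We condition on these events from now on. A small advertiser receives a free packet of her class if one exists, and returns it when she leaves. By (a), this satisfies every small advertiser in the growing and revolving markets.

## 6 RANDOM-PRICE GREEDY

### 6.1 The Algorithm

Put $h=\lceil\log(49\kappa^2)\rceil=O(\log\log m)$. Give each $o\in V$ an independent uniform *level* $\ell(o)\in\{0,\dots,h-1\}$. Define its base price and its price by

$$\pi(o)=\frac1m+\sum_{D\text{ large},\ Z_D>0}\frac{I(o\mid X_D)}{Z_D},\qquad p(o)=2^{\ell(o)}\pi(o).$$

Then $\pi(V)\le\kappa+1\le2\kappa$. Prices only guide the allocation, and they never change.

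**Algorithm 1: Random-Price Greedy**

**Input:** an advertiser of large class $D$.

1. Set $X\leftarrow\emptyset$.
2. While $I(X)<D$:
   - Among free $o\in V$ with $I(o\mid X)>0$, find one minimizing $p(o)/I(o\mid X)$.
   - If there is none, or its ratio exceeds $2^h/Z_D$, *divert* the advertiser: discard $X$ and return a free packet of class $D$.
   - Otherwise add $o$ to $X$.
3. Mark $X$ as occupied and return it.

In a growing market, every arriving large class has $Z_D>0$, by Lemmas 5.2(c) and 3.1(a). We must show that packets never run out. The use of the pool does not depend on the packets, so we may count diversions as if packets were unlimited.

### 6.2 Theoretical Analysis

Assume $\lambda\ge288h$. Before drawing the levels, fix a witness in $V$ for each profile of large advertisers that has headroom $\lambda/4$ in $V$. Give each witness set $O_i$ a support $w_i$ of weight $72hD_i$. For $w_i(o)>0$, put

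$$\rho_i(o)=\lfloor\log(\pi(o)/w_i(o))\rfloor.$$

**Lemma 6.1.** *With probability $1-o(1)$, for all these sets $O_i$ and all integers $t$, the billboards $o\in O_i$ with $w_i(o)>0$ and $\rho_i(o)+\ell(o)\equiv t\pmod h$ have total weight at least $36D_i$.*

*Proof.* Each billboard qualifies independently with probability $1/h$, so the expected weight is $72D_i$. One condition fails with probability at most $e^{-9D_i}\le e^{-\kappa^3}$. There are at most $hm2^{\kappa^2}$ distinct conditions. □

Assume this event, and fix any sequence of the growing market. Match its large advertisers to the witness chosen for their profile. Let $F$ be the set of pool billboards occupied at the end.

If $i$ is served from the pool, let $\theta_i$ be the largest ratio she paid, and let $X^i$ be her set just before that purchase. If she is diverted, let $\theta_i=2^h/Z_{D_i}$, and let $X^i$ be the discarded set. In both cases,

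$$I(X^i)<D_i,\qquad 0<\theta_i\le2^h/Z_{D_i},\qquad p(o)\ge\theta_iI(o\mid X^i)\ \text{ for all }o\in V\setminus F.\tag{1}$$

Each set bought from the pool has influence below $D_i+1\le2D_i$, so

$$p(F)\le2\sum_i\theta_iD_i.\tag{2}$$

**Lemma 6.2.** $\sum_i\theta_iD_i\le\kappa$.

*Proof.* Fix $i$, and drop the subscript from $\theta,D,w,\rho$. Choose the integer $t$ with $\theta/8<2^t\le\theta/4$. Let $A\subseteq O_i$ be the set given by Lemma 6.1 for $t$. Each $o\in A$ falls into one of three cases.

*Case 1: $\rho(o)+\ell(o)\ge t+h$.* Then $\rho(o)>t$, so $\pi(o)\ge2^tw(o)$.

*Case 2: $\rho(o)+\ell(o)=t$.* Then $2^tw(o)\le p(o)<2^{t+1}w(o)\le\theta w(o)/2$. By (1), either $o\in F$ or $o$ is stale for $X^i$.

*Case 3: $\rho(o)+\ell(o)\le t-h$.* Then $\pi(o)<2^{t-h+1}w(o)\le w(o)/(2Z_D)$, by (1). Hence $I(o\mid X_D)\le Z_D\pi(o)<w(o)/2$, so $o$ is stale for $X_D$.

By Lemma 3.1(b), the billboards stale for $X^i$ or $X_D$ have weight at most $4D$. The rest of $A$ has weight at least $32D$. Therefore

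$$\pi(O_i)+p(O_i\cap F)\ge2^t\cdot32D\ge4\theta D.$$

The sets $O_i$ are disjoint. Summing over $i$ and using (2),

$$4\sum_i\theta_iD_i\le\pi(V)+p(F)\le2\kappa+2\sum_i\theta_iD_i.\qquad\square$$

**Theorem 2.** *For monotone submodular influence, $\psi\le1$ and $\lambda\ge C\log\log m$, the growing market has a $\lambda$-safe polynomial-time algorithm.*

*Proof.* A diverted advertiser of class $D$ contributes $2^hD/Z_D$ to the sum in Lemma 6.2. By Lemma 5.2(b), the number of such advertisers is at most

$$\frac{\kappa Z_D}{2^hD}\le\frac{48\kappa^2}{2^h}(b_D+1)<b_D+1.$$

So each of them finds a packet. All other large advertisers are satisfied from the pool, and Section 5 handles the small ones. □

## 7 AN ELLIPSOID FRAMEWORK

With departures, the adversary can keep exactly those advertisers whose billboards do the most harm. We therefore bound the harm that each single allocation does to every scale of demand.

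Put $M=\lceil\kappa^{1/3}\rceil$ and $T_j=\kappa^3M^j$. For $j\ge1$, *tier* $j$ consists of the classes in $[T_j/M,T_j)$. Keep only the tiers $j=1,\dots,k$ with $16T_j\le I(V)$. Then $k\le\kappa$ and $k=O(\log m/\log\log m)$.

An advertiser of tier $j$ with headroom $130M$ in $V$ forces $I(V)\ge130T_j$. So advertisers of the other tiers may be turned away. If $k=0$, only small advertisers matter, so assume $k\ge1$.

### 7.1 Computing the Ellipsoid

A *block* of tier $j$ is a subset of $V$ with influence at least $16T_j$. It is *rich* if its influence is at least $64T_j$. A *plan* $P$ is a family of disjoint blocks, each labeled with its tier. Let $n_j(P)$ count its blocks of tier $j$, and let $n(P)$ be the vector of these counts.

For a probability distribution over plans, define

$$\sigma_j=\mathbb E\,n_j(P)^2,\qquad\|u\|^2=\sum_ju_j^2/\sigma_j.$$

**Lemma 7.1.** *In polynomial time one can find a distribution with all $\sigma_j>0$ such that every plan of rich blocks has a count vector $N$ with $\|N\|\le16\sqrt k$.*

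*Proof.* Start with the uniform distribution over the $k$ plans that consist of the single block $V$, one for each label. Then $\sigma_j=1/k$.

In each round, enumerate the vectors $G$ whose $k$ entries are zero or powers of two not exceeding $m$. There are $(\kappa+1)^k=m^{O(1)}$ of them. For each $G$ and each tier $j$, create $G_j$ bidders with valuation

$$S\mapsto\frac{G_j}{\sigma_j}\min\Bigl\{\frac{I(S)}{64T_j},1\Bigr\}.$$

Assign each billboard of $V$ in turn to a bidder with the largest marginal value. For monotone submodular valuations, this achieves at least half the maximum total value [17]. Let $P_G$ consist of the resulting sets that are blocks of their bidder's tier.

Suppose $G$ is obtained by rounding down the count vector $N$ of a plan of rich blocks. Then total value $\|G\|^2$ is attainable. The discarded sets are worth at most $\|G\|^2/4$, so

$$\sum_jG_jn_j(P_G)/\sigma_j\ge\|G\|^2/4.$$

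By Cauchy–Schwarz, $\|n(P_G)\|\ge\|G\|/4\ge\|N\|/8$. If every $P_G$ has $\|n(P_G)\|^2<4k$, we are therefore done.

Otherwise, mix a plan $P_G$ with $\|n(P_G)\|^2\ge4k$ into the distribution, with weight $\eta=1/(2k)$. This multiplies $\prod_j\sigma_j$ by

$$\prod_j\bigl(1-\eta+\eta\,n_j(P_G)^2/\sigma_j\bigr)\ge(1-\eta)^k\bigl(1+\eta\|n(P_G)\|^2\bigr)\ge\tfrac32.$$

The product starts at $k^{-k}$ and never exceeds $m^{2k}$. So there are $O(k\log m)$ rounds. □

Fix this distribution. Give each of its blocks $B$ of tier $j$ a support $w_B$ of weight $16T_j$. *Experiment $j$* has three steps:

1. Draw a plan $P$ with probability $\Pr[P]\,n_j(P)^2/\sigma_j$.
2. Draw one of its tier-$j$ blocks $B$ uniformly.
3. Draw $o\in B$ with probability $w_B(o)/(16T_j)$.

Let $\mu_j$ be the distribution of $o$. For tiers $r$ and $j$, let $\Gamma_{rj}$ be the expectation of $\mu_r(B)$ in experiment $j$. It measures the harm that a block of tier $j$ does to tier $r$. All these quantities can be computed exactly from the list of plans.

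**Lemma 7.2.** *For every $u\in\mathbb R_{\ge0}^k$ and every tier $r$, $\ \sum_j\Gamma_{rj}u_j\le\|u\|$.*

*Proof.* Fix $o\in V$. In experiment $j$, the block $B$ contains $o$ with probability

$$x_j(o)=\mathbb E\bigl[n_j(P)\cdot\mathbf 1\{o\text{ is in a tier-}j\text{ block of }P\}\bigr]/\sigma_j,$$

where $P$ has the distribution of Lemma 7.1. A plan contains $o$ at most once, so

$$\sum_ju_jx_j(o)\le\mathbb E\max_j\frac{u_jn_j(P)}{\sigma_j}\le\Bigl(\sum_j\frac{u_j^2\,\mathbb En_j(P)^2}{\sigma_j^2}\Bigr)^{1/2}=\|u\|.$$

Now average over $o$ with weights $\mu_r(o)$. □

### 7.2 Serving One Advertiser

**Lemma 7.3.** *Let $D$ be a class of tier $j$, and let $F\subseteq V$ satisfy $\mu_j(F)\le1/4$. In polynomial time one can find $S\subseteq V\setminus F$ with*

$$I(S)\ge D\qquad\text{and}\qquad\mu_r(S)\le3\Gamma_{rj}D/T_j\ \text{ for every tier }r.$$

*Proof.* We use only billboards with $\mu_j(o)>0$. For these, $\Gamma_{rj}=0$ implies $\mu_r(o)=0$. Define costs $c_r(o)=16T_j\mu_r(o)/\Gamma_{rj}$, with $0/0=0$. In experiment $j$, we have $\mathbb E[c_r(o)/w_B(o)]\le1$ for every $r$.

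Grow a set $X$ from $\emptyset$, and maintain

$$\Psi_r=\prod_{o\in X}\Bigl(1+\frac{c_r(o)}{4k}\Bigr),\qquad\Psi=\sum_r\Psi_r,\qquad y_r=\Psi_r/\Psi.$$

While $I(X)<D$, add any billboard $o\notin F$ with

$$I(o\mid X)>0,\qquad\sum_ry_rc_r(o)\le8I(o\mid X),\qquad\max_rc_r(o)\le4k.\tag{3}$$

To see that one exists, run experiment $j$ and consider four events.

- $o\in F$ has probability at most $1/4$.
- $o$ is stale for $X$ with probability at most $2D/(16T_j)\le1/8$, by Lemma 3.1(b).
- $\sum_ry_rc_r(o)>4w_B(o)$ has probability at most $1/4$, by Markov's inequality.
- $\sum_rc_r(o)>4k\,w_B(o)$ has probability at most $1/4$, for the same reason.

Some outcome avoids all four. Its billboard satisfies (3), since $0<w_B(o)\le1$.

An addition multiplies $\Psi$ by $1+\sum_ry_rc_r(o)/(4k)\le\exp(2I(o\mid X)/k)$. The final set $S$ has $D\le I(S)\le2D$, so $\Psi\le ke^{4D/k}$. Also $\Psi_r\ge e^{c_r(S)/(8k)}$, because $1+z\ge e^{z/2}$ on $[0,1]$. As $D\ge\kappa^3\ge k\ln k$, we obtain

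$$c_r(S)\le8k\ln k+32D\le40D.$$

The definition of $c_r$ now gives the claim. □

### 7.3 Theoretical Analysis

For a set $A$ of advertisers in the kept tiers, let its *volume* $v_j(A)$ be its total rounded demand in tier $j$. Define the tier capacities and the *load* of $A$ by

$$Q_j=\frac{T_j\sqrt{\sigma_j}}{12},\qquad\hat\alpha(A)=\Bigl(\sum_j\bigl(v_j(A)/Q_j\bigr)^2\Bigr)^{1/2}.$$

Writing $u_j=v_j(A)/T_j$, we have $\hat\alpha(A)=12\|u\|$.

**Lemma 7.4.** *(a) If the accepted large advertisers who are present always have load at most 1, then Lemma 7.3 serves each of them on arrival.*

*(b) If $A$ has headroom $\lambda'\ge130M$ in $V$, then $\hat\alpha(A)\le25000\sqrt k/\lambda'$.*

*Proof.* (a) Use induction on arrivals. Let $A$ be the accepted large advertisers present just before an arrival, and let $F$ be the billboards they occupy. By Lemmas 7.3 and 7.2, every tier $r$ satisfies

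$$\mu_r(F)\le3\sum_j\Gamma_{rj}u_j\le3\|u\|\le1/4.$$

So Lemma 7.3 applies to the new advertiser.

(b) The witness set of an advertiser $i$ of tier $j$ has $I(O_i)\ge\lambda'D_i\ge130T_j$. By Lemma 3.1(c), it contains at least

$$\frac{I(O_i)}{65T_j}-1\ge\frac{\lambda'D_i}{130T_j}$$

disjoint rich blocks. Together these form a plan with count vector $N\ge\lambda'u/130$. Lemma 7.1 gives $\hat\alpha(A)\le12\cdot130\cdot16\sqrt k/\lambda'$. □

**Theorem 3.** *For monotone submodular influence, $\psi\le1$ and $\lambda\ge C\sqrt{\log m/\log\log m}$, the revolving market has a $\lambda$-safe algorithm that takes polynomial time for preprocessing and for each request.*

*Proof.* Small advertisers receive packets. By Lemma 5.2(c), the large advertisers present at any moment have headroom $\lambda/4\ge\max\{130M,25000\sqrt k\}$ in $V$. Their load is at most 1 by Lemma 7.4(b). So all of them are served, by Lemma 7.4(a). □

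**Theorem 4.** *For monotone submodular influence, $\psi\le1$, $d_i\le L_i\le2d_i$ and $\lambda\ge C\log m/\log\log m$, the oversubscribed market has a $\lambda$-safe polynomial-time algorithm.*

*Proof.* Accept a small advertiser if a packet of her class is free. Accept an advertiser of a kept tier $j$ if the accepted volume of that tier, including hers, is at most $Q_j/\sqrt k$. The load never exceeds 1, so every accepted advertiser is satisfied.

Let $A^*$ be any set of advertisers with headroom $\lambda$. We compare payments within each small class and each tier, using $D_i/2\le L_i\le2D_i$. Where no member of $A^*$ is rejected, we earn at least as much as $A^*$ pays.

Suppose a member of a small class $D$ is rejected. Then we accepted $b_D\ge4N_D$ advertisers of that class, and earned at least $2N_DD$. The members of $A^*$ in this class pay at most $2N_DD$.

Suppose a member of tier $j$ is rejected, and let $v_j^*$ be the volume of $A^*$ in this tier. The large members of $A^*$ have headroom $\lambda/4\ge\max\{130M,125000k\}$ in $V$. So the tier was kept, and Lemma 7.4(b) gives $v_j^*\le Q_j/(5\sqrt k)$. The rejected demand is at most $v_j^*$, so the accepted volume exceeds $Q_j/\sqrt k-v_j^*\ge4v_j^*$. We earn at least $2v_j^*$ in this tier, and $A^*$ pays at most that.

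Thus the satisfied advertisers pay at least as much as $A^*$ in total. Choosing the best $A^*$ shows that the revenue regret is at most $\mathrm{OPT}_\lambda$. □

## 8 CONCLUSION

For a common monotone submodular influence function with $\psi\le1$, Theorems 1–4 establish all three thresholds of Table 1. They give worst-case online answers to the two questions of [19].

On demand versus supply, the required headroom is only doubly logarithmic when advertisers stay, and it grows sharply with departures or oversubscription.

On advertiser size, the hard instances rely on a wide spread of demands. If all demands are large and lie in a known range of constant ratio, Section 7 applies with one tier and constant $M$. It then uses only part (c) of Lemma 5.2, and constant headroom suffices in all three markets.

We leave open the thresholds when end dates are announced on arrival, and when the host may cancel contracts.

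## REFERENCES

[1] G. Aggarwal, G. Goel, C. Karande, and A. Mehta. 2011. Online Vertex-Weighted Bipartite Matching and Single-bid Budgeted Allocations. In *SODA*.

[2] D. Ali, S. Banerjee, and Y. Prasad. 2024. Towards Regret Free Slot Allocation in Billboard Advertisement. arXiv:2401.16464.

[3] D. Ali, S. Banerjee, and Y. Prasad. 2024. Minimizing Regret in Billboard Advertisement under Zonal Influence Constraint. arXiv:2402.01294.

[4] D. Ali, A. Salaria, A. Jasrotia, and S. Banerjee. 2026. Tag-specific Regret Minimization Problem in Outdoor Advertising. arXiv:2603.06405.

[5] Ç. Aslay, W. Lu, F. Bonchi, A. Goyal, and L. V. S. Lakshmanan. 2015. Viral Marketing Meets Social Advertising: Ad Allocation with Minimum Regret. *PVLDB* 8, 7.

[6] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts. 1997. On-line Routing of Virtual Circuits with Applications to Load Balancing and Machine Scheduling. *J. ACM* 44, 3.

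[7] Y. Azar, A. Z. Broder, and A. R. Karlin. 1994. On-line Load Balancing. *Theoret. Comput. Sci.* 130, 1.

[8] Y. Azar and I. Gamzu. 2012. Efficient Submodular Function Maximization under Linear Packing Constraints. In *ICALP*.

[9] Y. Azar, B. Kalyanasundaram, S. Plotkin, K. Pruhs, and O. Waarts. 1997. On-line Load Balancing of Temporary Tasks. *J. Algorithms* 22, 1.

[10] Y. Azar, J. Naor, and R. Rom. 1995. The Competitiveness of On-line Assignments. *J. Algorithms* 18, 2.

[11] K. Boehmer. 2026. Submodular Max-Min Allocation under Identical Valuations. arXiv:2604.12417.

[12] S. Chawla, Z. Huang, P. Kulkarni, R. Mehta, and P. Shahkar. 2026. Single-or-Sample: Online Fair Allocation for Combinatorial Agents. arXiv:2609.32286.

[13] M. X. Goemans, N. J. A. Harvey, S. Iwata, and V. Mirrokni. 2009. Approximating Submodular Functions Everywhere. In *SODA*.

[14] W. Hoeffding. 1963. Probability Inequalities for Sums of Bounded Random Variables. *J. Amer. Statist. Assoc.* 58.

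[15] R. M. Karp, U. V. Vazirani, and V. V. Vazirani. 1990. An Optimal Algorithm for On-line Bipartite Matching. In *STOC*.

[16] P. Kulkarni, R. Mehta, and P. Shahkar. 2025. Online Fair Division: Towards Ex-Post Constant MMS Guarantees. arXiv:2503.02088.

[17] B. Lehmann, D. Lehmann, and N. Nisan. 2006. Combinatorial Auctions with Decreasing Marginal Utilities. *Games Econ. Behav.* 55, 2.

[18] Y. Ma and S. Plotkin. 1997. An Improved Lower Bound for Load Balancing of Tasks with Unknown Duration. *Inform. Process. Lett.* 62, 6.

[19] Y. Zhang, Y. Li, Z. Bao, B. Zheng, and H. V. Jagadish. 2021. Minimizing the Regret of an Influence Provider. In *SIGMOD*. doi:10.1145/3448016.3457257.
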